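# When State Regularization Replaces Exploration on Data with Dynamics Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning (RL) agents often have to learn in several environments whose dynamics differ. State Regularized Policy Optimization (SRPO) shares data among them on the premise that their optimal policies have a common stationary state distribution. We show that this premise removes the $\sqrt T$ cost of exploration when the action is scalar, and in general only then.

For smooth nonlinear dynamics with a scalar action and no parametric model, a greedy learner that knows the distribution has regret $T^{O(n/\beta)}$. Here $n$ is the state dimension and $\beta$ is the smoothness. Without the distribution, or with two action coordinates, the regret is $\Omega(\sqrt T)$.

For $N$ linear environments with $m$ action coordinates, whose unknown optimal state distributions agree up to KL divergence $\varepsilon_s$, the minimax regret per environment has order
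$$m\sqrt{(m-1+n/N)\,T}+\min\{\varepsilon_sT,\;m\sqrt{nT}\},$$
up to an additive $O(n^2\log T)$. Finally, three generic scalar-action environments with a common unknown distribution admit $O(\log T)$ regret, whereas three copies of one environment do not.

## 1 Introduction

RL in continuous control has to pay for exploration. Even for a linear system with $n$ states and $m$ inputs, the optimal regret over $T$ steps has order $m\sqrt{nT}$ [1]. When gravity, friction or payload changes, this cost may have to be paid again. Context encoders [2] and importance weighting [3] try to avoid it by relating the transition functions of different environments.

Xue et al. [4] proposed to share a different object. They observed, first on an inverted pendulum, that optimal policies under different dynamics choose different actions but visit similar states. Their SRPO algorithm regularizes each policy toward this *optimal state distribution*, and in their experiments it improves as more dynamics are added. Their analysis bounds the return of a policy that already matches the distribution, assuming nearby dynamics with identical reachability ("homomorphous" MDPs). It leaves open whether the distribution makes learning faster, and what can be said without that assumption.

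This paper addresses both questions. Exploration is needed because a wrong model can confirm itself: it recommends a suboptimal policy and then predicts that policy's transitions correctly [5, 6]. We prove that, with a scalar action, this cannot happen to a model with the correct optimal state distribution. With two action coordinates it can, because a policy may circulate probability without changing the distribution.

This leads to three results, none of which assumes that the dynamics are close or homomorphous.

1. **Nonlinear dynamics.** With a scalar action, greedy learning constrained by the optimal state distribution has a regret exponent that tends to zero as smoothness grows. Both the distribution and the scalar action are necessary (Theorems 4.1 and 4.2).
2. **Sharp rates.** For linear dynamics we find the minimax regret jointly in both dimensions, the number of environments and the mismatch between their distributions (Theorem 4.4).
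3. **A benefit of shift.** Data from different dynamics can give logarithmic regret where the same amount of data from identical dynamics gives $\sqrt T$ (Theorem 4.5).

## 2 Background

### 2.1 Preliminaries

We consider average-reward MDPs with states in $\mathbb R^n$, actions in $\mathbb R^m$, $m\le n$, and a known reward $r$. The Bellman equation is $J+V(s)=\max_aQ(s,a)$, where $Q(s,a)=r(s,a)+\mathbb E[V(s')\mid s,a]$. With the action gap $\Delta(s,a)=J+V(s)-Q(s,a)$, the regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\Delta(s_t,a_t)=TJ-\mathbb E\sum_{t\le T}r(s_t,a_t)+\mathbb E[V(s_1)-V(s_{T+1})],$$
as in [7]. Throughout, $T\ge2$. When $N$ environments run in parallel with independent noise, $\overline{\mathrm{Reg}}_T$ is their average regret.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $F_\#\mu$ for a pushforward. The $C^\beta$ norm is the largest supremum norm of a derivative of order $0,\dots,\beta$.

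**Smooth environments.** The state space $\mathcal S$ is a closed ball centered at the origin, and the action space $\mathcal A$ is the open unit ball. Under dynamics $f:\mathbb R^n\times\mathcal A\to\mathbb R^n$, the next state has density $p(\cdot\mid f(s,a))$, where
$$p(s'\mid y)\propto e^{-|s'-y|^2/2},\qquad s'\in\mathcal S .$$
The reward has bounded derivatives up to order two.

**Definition 2.1.** For an integer $\beta\ge n+2$ and $L,\lambda>0$, the class $\mathcal C_\beta$ consists of dynamics $f$, each paired with a map $\pi_f:\mathbb R^n\to\mathcal A$, such that:

1. $\pi_f(s)$ maximizes $Q_f(s,\cdot)$ for $s\in\mathcal S$, and both $\pi_f$ and $f(s,a)-s$ have $C^\beta$ norm at most $L$;
2. $\|\partial_sf-I\|+L\|\partial_af\|\le 1/2$ everywhere;
3. for some $m\times n$ matrix $E$ with orthonormal rows, $\langle v,E\,\partial_af\,v\rangle\ge\lambda|v|^2$ everywhere and for all $v$.

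Condition 2 holds for a differential equation discretized with a short time step. For $m=1$, condition 3 says that a larger action pushes the state further along some unit vector $e$, which may be unknown.

Let $F_f=f(\cdot,\pi_f(\cdot))$ be the optimal closed loop and $\zeta_f$ its stationary state distribution. Let $\nu_f=(F_f)_\#\zeta_f$ be the same distribution before noise is added. Then $\zeta_f=\int p(\cdot\mid y)\,\nu_f(dy)$. Gaussian convolution is injective and produces analytic functions, so $\zeta_f$ and $\nu_f$ determine each other. In this setting, constants $C,c>0$ depend on $n,\beta,L,\lambda,r$ and $\mathcal S$.

**Linear environments.** Here $s_{t+1}=As_t+Ba_t+w_t$, with $w_t\sim\mathcal N(0,I)$, $s_1=0$ and $r=-|s|^2-|a|^2$. The optimal policy $a=Ks$ is characterized by the stability of $F=A+BK$ and
$$P=I+K^\top K+F^\top PF,\qquad K=-B^\top PF. \tag{1}$$
Its state distribution is $\zeta=\mathcal N(0,\Sigma)$, where $\Sigma=I+F\Sigma F^\top$. The action gap is $(a-Ks)^\top H(a-Ks)$, where $H=I+B^\top PB$. For any stabilizing gain $K'$, let $P_{K'}$ solve the first equation in (1) with $K'$ and $A+BK'$ in place of $K$ and $F$.

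**Definition 2.2.** A linear environment is *$L$-regular* if $\|A\|,\|A^{-1}\|,\|B\|\le L$, $\sigma_{\min}(B)\ge1/L$, and the learner is given a stabilizing gain $K^\circ$ with $\|P_{K^\circ}\|\le L$.

In this setting, constants depend only on $L$. The matrices $P,K,\Sigma$ and $F^{-1}=A^{-1}(I+BB^\top P)$ have norm at most $C$. Since $I\preceq\Sigma\preceq CI$, the KL divergence between two optimal state distributions is within constant factors of $\|\Sigma-\Sigma'\|_F^2$.

### 2.2 Related Work

**Learning across dynamics.** Song et al. [8] use state-only data for coverage of the state space. Coverage is automatic in our environments, and the state distribution instead changes the rate in $T$. Lee et al. [9] obtain regret $\tilde O(\sqrt{T/N})$ per system, in their easily identifiable case, when the system matrices share a low-dimensional basis. We assume no such basis.

**Exploration in adaptive control.** The $\sqrt T$ lower bounds of [1, 7] build on the closed-loop identifiability problem [5, 6], and so do ours. Polylogarithmic regret is known when $A$ or $B$ is given [10], in degenerate linear problems such as minimum-variance control with known input range [11], and in parametric nonlinear systems whose optimal policy is persistently exciting [12]. Liu [13] locates the boundary between $\log T$ and $\sqrt T$ for affinely structured linear systems at identifiability of the controller. We show that the optimal state distribution supplies this identifiability, even without a parametric model. For linear systems we also measure how much exploration remains when it does not.

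**Policies with a given state distribution.** Covariance assignment theory [14, 15] parametrizes the linear gains that produce a given covariance by skew-symmetric or orthogonal matrices. Lemma 3.3 is a quantitative form of that idea. Lemma 3.2 extends the formula for monotone transport on the line. Its topological step is an elementary case of the invariance of complementary domains of a fixed point set [16].

## 3 State Regularized Learning

We first explain why the action dimension matters, and then derive the algorithms.

### 3.1 Motivating Example

**Proposition 3.1.** *The map $(A,B)\mapsto(F,K)$ is a bijection from stabilizable pairs with invertible $A$ onto pairs consisting of a stable invertible $F$ and an arbitrary $K\in\mathbb R^{m\times n}$. The determinants of $A$ and $F$ have the same sign. The optimal covariance equals a given $\Sigma\succ I$ if and only if $F=(\Sigma-I)^{1/2}O\,\Sigma^{-1/2}$ for an orthogonal $O$.*

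Thus the optimal state distribution alone says nothing about the optimal policy, since every $K$ is compatible with it. It fixes the closed loop up to an orthogonal factor.

Within one environment, however, changing a scalar-action policy changes the closed loop by a matrix of rank one. Two distinct rotations differ by a matrix of rank at least two. A scalar action therefore cannot realize the rotation that the distribution leaves undetermined.

### 3.2 From State Distributions to Actions

The same phenomenon holds for nonlinear dynamics, as a global inequality with no dependence on dimension.

**Lemma 3.2.** *Let $m=1$ and let $f$ satisfy conditions 2 and 3 of Definition 2.1. Let $\pi,\pi':\mathbb R^n\to\mathcal A$ be $L$-Lipschitz, with closed loops $F=f(\cdot,\pi(\cdot))$ and $\tilde F=f(\cdot,\pi'(\cdot))$. For every probability measure $\mu$ with bounded support,*
$$\lambda\int|\pi'-\pi|\,d\mu\le\int|\langle e,y\rangle|\;\big|\tilde F_\#\mu-F_\#\mu\big|(dy).$$

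For linear dynamics we can also describe what is missing when $m\ge2$. The derivative of the stationary covariance with respect to the gain, at $K$, is
$$\mathcal DX=\sum_{t\ge0}F^t\big(BX\Sigma F^\top+F\Sigma X^\top B^\top\big)(F^\top)^t .$$

**Lemma 3.3.** *In an $L$-regular environment, let $Z=\Sigma F^\top B$. For every $X\in\mathbb R^{m\times n}$,*
$$\|X\|_F\le C\big(\|\mathcal DX\|_F+\|HXZ\|_F\big).$$
*If $m=1$, the second term can be dropped.*

Exploration therefore only has to estimate the $m\times m$ matrix $HXZ$, rather than an $m\times n$ policy gradient.

### 3.3 Algorithms

The first algorithm acts greedily, using only models whose optimal state distribution agrees with a reference. Let $M_f(s,a)$ be the mean next state under $f$.

**Algorithm 1 (smooth environments).** The input is a reference $\nu$ and a tolerance $\delta$.

1. Let $\mathcal F_T$ be a maximal $T^{-1/2}$-separated subset of $\{f\in\mathcal C_\beta:\|\nu_f-\nu\|_{\rm TV}\le\delta\}$, in the supremum norm on $\mathcal S\times\mathcal A$.
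2. At time $t$, choose $f_t\in\mathcal F_T$ minimizing $\sum_{i\le t-2}|s_{i+1}-M_f(s_i,a_i)|^2$, and play $a_t=\pi_{f_t}(s_t)$.

The second algorithm runs in polynomial time. It matches state distributions and estimates only the part of the policy gradient that Lemma 3.3 requires. Superscripts index environments, $\eta$ is a small constant, and projections are in Frobenius norm.

**Algorithm 2 (linear environments).** Each environment first plays $a=K^\circ s+g$, with $g\sim\mathcal N(0,I)$, for $C_\eta(n+\log T)$ steps and fits a model by least squares. Bars denote quantities computed from this model. Set $K_1=\bar K$. In epoch $j=1,2,\dots$, with $\tau=\tau_j=2^jn$:

1. Play $a=K_js$ for $\tau$ steps. Let $\Lambda=\sum s_ts_t^\top$, and obtain $\Lambda_+$ by raising its eigenvalues below $\tau/2$ to $\tau/2$. Let $\hat G$ be the projection of $(\sum s_{t+1}s_t^\top)\Lambda_+^{-1}$ onto $\{G:\|G-\bar F\|\le(1+2L)\eta\}$.
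2. Solve $\hat\Sigma=I+\hat G\hat\Sigma\hat G^\top$ and $\hat P=I+K_j^\top K_j+\hat G^\top\hat P\hat G$.
3. Play $a=K_js+\sigma g$ for $\tau$ steps. If $\sigma>0$, set $\hat B=(\sigma\tau)^{-1}\sum s_{t+1}g_t^\top$ and $\hat\Gamma=-K_j-\hat B^\top\hat P\hat G$.
4. With $\mathcal L$ and $R$ from the table, let $K_{j+1}$ be the projection of $K_j+\bar{\mathcal L}^{+}R$ onto $\{K':\|K'-\bar K\|\le\eta\}$. Here $+$ denotes the pseudoinverse.

| Rule | $\mathcal LX$ | Residual $R$ | $\sigma^2$ |
|---|---|---|---|
| Leader (environment 1) | $HX$ | $\hat\Gamma$ | $\min\{1,\sqrt{nN/\tau}\}$ |
| Follower, $m=1$ | $\mathcal DX$ | $\hat\Sigma^1-\hat\Sigma$ | $0$ |
| Follower, $m\ge2$ | $(\mathcal DX,\ HXZ)$ | $(\hat\Sigma^1-\hat\Sigma,\ \hat\Gamma\bar Z)$ | $\sqrt{m/\tau}$ |
| Consensus, $m=1$ (joint update) | $(\mathcal D^iX^i-\mathcal D^1X^1)_{i\ge2}$ | $(\hat\Sigma^1-\hat\Sigma^i)_{i\ge2}$ | $0$ |

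We add a safeguard as in [10]. An environment reverts permanently to $K^\circ$ if a step is undefined, if $\|\bar K\|>2\sqrt L$, or if $|s_t|^2>C(n+\log T)$. Environments that use its estimates then revert too.

## 4 Theoretical Analysis

Proofs are in Appendix A. We begin with nonlinear dynamics.

**Theorem 4.1.** *Let $m=1$, and let the true dynamics $f^*\in\mathcal C_\beta$ satisfy $\|\nu_{f^*}-\nu\|_{\rm TV}\le\delta$. From any initial state, Algorithm 1 has*
$$\mathrm{Reg}_T\le C\Big(T^{\frac{3n+4}{2\beta}}\log^2T+\delta^{\,2-n/\beta}\,T\Big).$$

A learner that knows the optimal state distribution can take $\delta=0$. Its regret is then $o(\sqrt T)$ once $\beta>3n+4$, and the exponent tends to zero as $\beta$ grows. It uses no action noise or optimism, and it need not identify the dynamics. Neither hypothesis can be removed.

**Theorem 4.2.** *For every $n\ge m\ge1$ and every $\beta$, there are $r,L,\lambda$ with the following property. For all large $T$, the class $\mathcal C_\beta$ contains two dynamics such that every algorithm has regret at least $c\sqrt T$ on one of them. If $m\ge2$, the two dynamics have the same optimal state distribution.*

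In SRPO the distribution is itself learned. Its cost can be shared among the environments.

**Corollary 4.3.** *Let $m=1$. Suppose that $N$ environments in $\mathcal C_\beta$ have a common unknown optimal state distribution and satisfy $\Delta_f(s,a)\ge\lambda|a-\pi_f(s)|^2$. Then some algorithm has*
$$\overline{\mathrm{Reg}}_T\le C\,T^{O(n/\beta)}\big(1+\sqrt{T/N}\big),$$
*where the constant in the exponent is absolute.*

For linear dynamics we obtain matching upper and lower bounds.

**Theorem 4.4.** *Consider $N$ $L$-regular environments with $D_{\rm KL}(\zeta^i\|\zeta^1)\le\varepsilon_s$ for all $i$. The learner knows $L$ and $\varepsilon_s$, but not the distributions. Let*
$$\rho=m\sqrt{(m-1+n/N)\,T}+\min\{\varepsilon_sT,\ m\sqrt{nT}\}.$$

*(a) Algorithm 2 achieves $\overline{\mathrm{Reg}}_T\le C(\rho+n^2\log T)$. It uses one leader and $N-1$ followers if $\varepsilon_sT\le m\sqrt{nT}$. Otherwise each environment runs alone as a leader, with $N$ replaced by $1$.*

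*(b) If $L$ exceeds an absolute constant and $T\ge C(n+\log N)$, every algorithm has $\overline{\mathrm{Reg}}_T\ge c\rho$ on some such tuple.*

*(c) Suppose instead that the learner is given the optimal state distribution of an $L$-regular source environment, within KL divergence $\varepsilon_s$ of every $\zeta^i$. Then both bounds hold with the term $n/N$ deleted.*

With an exact reference, the leading term falls from $m\sqrt{nT}$ to $m\sqrt{(m-1)T}$. It no longer depends on the state dimension, and it vanishes for a scalar action.

The lower bound for the term $n/N$ uses $N$ copies of a single environment. Different environments can do much better. Call a scalar-action tuple *$\kappa$-transversal* if the consensus map satisfies $\|\mathcal LX\|_F\ge\kappa\|X\|_F$ for all $X=(X^1,\dots,X^N)$.

**Theorem 4.5.** *Let $m=1$. On a $\kappa$-transversal tuple as in Theorem 4.4, the consensus rule has*
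$$\overline{\mathrm{Reg}}_T\le C_{L,\kappa,N}\,(n^2\log T+\varepsilon_sT),$$
*with $\eta$ chosen in terms of $L,\kappa,N$.*

*Moreover, let $n\ge2$ and $N\ge3$. Parametrize the tuples with a common optimal state distribution and $\det A^i>0$ by $(\Sigma,(O^i,K^i)_{i\le N})$, as in Proposition 3.1. Almost every such tuple is $\kappa$-transversal for some $\kappa>0$.*

Thus three generic environments can learn by matching one another's state distributions, with no exploration after the warm-up. Each can produce only a thin set of distributions, and these sets intersect locally only at the optimal one.

## 5 Conclusion and Discussion

A shared optimal state distribution replaces exploration when the action is scalar. With more action coordinates it leaves circulations undetermined, and in linear systems these cost $m\sqrt{(m-1)T}$.

This suggests regularizing consecutive pairs of states when $m\ge2$. If all candidate models have the same optimal closed loop, condition 3 of Definition 2.1 bounds the policy error pointwise by the prediction error. The remaining steps in the proof of Theorem 4.1 then apply for any $m$, with a regret exponent $O(n/\beta)$.

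**Limitations and future work.** The nonlinear results need smooth optimal policies and nondegenerate noise. Algorithm 1 is not computationally efficient, and we do not claim that its exponent is sharp. Its tolerance $\delta$ is measured before noise is added, which is stronger than closeness of the state distributions. The linear results assume a known bound on the mismatch. We analyze the premise of SRPO rather than its discriminator-based implementation, and we report no experiments.

## References

[1] M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.

[2] K. Lee, Y. Seo, S. Lee, H. Lee and J. Shin. Context-aware dynamics model for generalization in model-based reinforcement learning. ICML, 2020.

[3] B. Eysenbach et al. Off-dynamics reinforcement learning: Training for transfer with domain classifiers. ICLR, 2021.

[4] Z. Xue, Q. Cai, S. Liu, D. Zheng, P. Jiang, K. Gai and B. An. State regularized policy optimization on data with dynamics shift. NeurIPS, 2023.

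[5] V. Borkar and P. Varaiya. Adaptive control of Markov chains, I: Finite parameter set. IEEE Trans. Automatic Control, 1979.

[6] J. W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. Systems & Control Letters, 1986.

[7] I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680.

[8] Y. Song, J. A. Bagnell and A. Singh. Hybrid reinforcement learning from offline observation alone. ICML, 2024.

[9] B. Lee, L. Toso, T. Zhang, J. Anderson and N. Matni. Regret analysis of multi-task representation learning for linear-quadratic adaptive control. arXiv:2407.05781.

[10] A. Cassel, A. Cohen and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. ICML, 2020.

[11] L. Vignola, M. Zeilinger and B. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927.

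[12] J. Wang et al. Logarithmic regret for nonlinear control. arXiv:2501.10261.

[13] Z. Liu. Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063.

[14] A. Hotz and R. Skelton. Covariance control theory. Int. J. Control, 1987.

[15] E. Collins and R. Skelton. A theory of state covariance assignment for discrete systems. IEEE Trans. Automatic Control, 1987.

[16] M. Brown and J. Kister. Invariance of complementary domains of a fixed point set. Proc. AMS, 1984.

[17] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Additional Derivations and Proofs

### A.1 Proofs for Section 3

**Proof of Proposition 3.1.** Equation (1) gives $A=(I+BB^\top P)F$, and the first factor has positive determinant. So $F$ is invertible exactly when $A$ is, and their determinants have the same sign.

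Given a stable invertible $F$ and any $K$, the first equation in (1) determines $P\succeq I$. The second forces $B=-P^{-1}F^{-\top}K^\top$, and then $A=F-BK$. This pair satisfies (1) with a stable closed loop, so $K$ is optimal for it.

Finally, $F\Sigma F^\top=\Sigma-I$ says exactly that $(\Sigma-I)^{-1/2}F\Sigma^{1/2}$ is orthogonal. This Lyapunov equation also implies stability. ∎

**Proof of Lemma 3.2.** Let $u=\pi'-\pi$ and $F_\theta(s)=f(s,\pi(s)+\theta u(s))$ for $\theta\in[0,1]$. By condition 2, $F_\theta-\mathrm{id}$ is $1/2$-Lipschitz. Hence $F_\theta$ is a bijection of $\mathbb R^n$, and $F_\theta^{-1}(y)$ is continuous in $(\theta,y)$.

Fix $y$, and suppose that $u$ vanishes at $s=F_\theta^{-1}(y)$ for one value of $\theta$. Then $F_{\theta'}(s)=y$ for every $\theta'$, so $u(F_{\theta'}^{-1}(y))=0$ for every $\theta'$. By the intermediate value theorem,
$$\chi(y)=\operatorname{sign}u(F_\theta^{-1}(y))$$
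does not depend on $\theta$. In particular, $\chi(F(s))=\chi(\tilde F(s))=\operatorname{sign}u(s)$. Condition 3 now gives
$$\int\chi(y)\langle e,y\rangle\,(\tilde F_\#\mu-F_\#\mu)(dy)=\int\operatorname{sign}(u)\,\langle e,\tilde F-F\rangle\,d\mu\ge\lambda\int|u|\,d\mu .\qquad∎$$

**Proof of Lemma 3.3.** Let $Y=X\Sigma F^\top$, so that $\|X\|_F\le C\|Y\|_F$. The matrix
$$S=BY+Y^\top B^\top=\mathcal DX-F(\mathcal DX)F^\top$$
satisfies $\|S\|_F\le C\|\mathcal DX\|_F$. Let $\Pi$ project onto the orthogonal complement of the range of $B$. Then $S\Pi=BY\Pi$, so
$$\|Y\|_F\le\|Y\Pi\|_F+L\|YB\|_F\le L\|S\|_F+L\|YB\|_F .$$
In general $YB=XZ$ and $H\succeq I$, which proves the first claim. If $m=1$, then $B^\top SB=2|B|^2\,YB$, so $|YB|\le\|S\|_F/2$. ∎

### A.2 Upper Bounds for Smooth Environments

All transition densities lie between two constants $c_0$ and $C$. The operator
$$\mathcal T_fV(s)=\sup_a\Big\{r(s,a)+\int_{\mathcal S}V(s')\big(p(s'\mid f(s,a))-c_0\big)ds'\Big\}$$
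is therefore a contraction in supremum norm, uniformly in $f$. Its fixed point $V_f$ solves the Bellman equation with $J=c_0\int V_f$, and $\|V_f\|_\infty\le C$.

The densities $p(\cdot\mid y)$ form an exponential family in $y$ with a bounded statistic. This has three consequences.

- Each derivative of $U_f(y)=\int V_f\,p(\cdot\mid y)$ is $O(\|V_f\|_\infty)$ on $\mathbb R^n$.
- $D_{\rm KL}(p(\cdot\mid y)\|p(\cdot\mid y'))\le C|y-y'|^2$.
- The Jacobian of the mean of $p(\cdot\mid y)$ is its covariance, which is bounded below on bounded sets. Hence $c|f-f'|\le|M_f-M_{f'}|\le C|f-f'|$ on $\mathcal S\times\mathcal A$.

**Lemma A.1.** *Let $m=1$ and $f,f'\in\mathcal C_\beta$. Let $h=(f'-f)(\cdot,\pi_{f'}(\cdot))$ be the prediction error of $f'$ along its own optimal policy. With norms taken on $\mathcal S$,*
$$\|\pi_{f'}-\pi_f\|_{L^2}^2\le C\Big(\|h\|_{L^2}^{2-(n+2)/\beta}+\|\nu_{f'}-\nu_f\|_{\rm TV}^{2-n/\beta}\Big).$$

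*Proof.* Write $\zeta=\zeta_f$. Its density is bounded in $C^1(\mathcal S)$, because it is a mixture of transition densities.

Consider maps $\Phi_0,\Phi_1$ such that each $\Phi_i-\mathrm{id}$ is $1/2$-Lipschitz and has $C^\beta$ norm at most $C$. Put $v=\Phi_1-\Phi_0$ and $\Phi_\theta=\Phi_0+\theta v$. For smooth $\varphi$ with $|\varphi|\le1$,
$$\frac d{d\theta}\int_{\mathcal S}\varphi(\Phi_\theta)\,\zeta\,ds=\int_{\mathcal S}\big\langle\nabla(\varphi\circ\Phi_\theta),\ \zeta\,(\partial\Phi_\theta)^{-1}v\big\rangle\,ds .$$
Integration by parts and the trace inequality bound this by $C\|v\|_{W^{1,2}}$. Integrate over $\theta$, take the supremum over $\varphi$, and interpolate between $L^2$ and $W^{\beta,2}$ to get
$$\|(\Phi_1)_\#\zeta-(\Phi_0)_\#\zeta\|_{\rm TV}\le C\|\Phi_1-\Phi_0\|_{L^2}^{1-1/\beta}. \tag{2}$$

Let $\tilde F=f(\cdot,\pi_{f'}(\cdot))$, so that $F_{f'}-\tilde F=h$. Since $\|\zeta_{f'}-\zeta_f\|_{\rm TV}\le\|\nu_{f'}-\nu_f\|_{\rm TV}$, the triangle inequality and (2) give
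$$\|\tilde F_\#\zeta-(F_f)_\#\zeta\|_{\rm TV}\le C\|h\|_{L^2}^{1-1/\beta}+2\|\nu_{f'}-\nu_f\|_{\rm TV}.$$
Both pushforwards are supported in a fixed ball, and $\zeta\ge c_0$. By Lemma 3.2, the $L^1$ norm of $u=\pi_{f'}-\pi_f$ is at most $C$ times the right side.

Since $\|u\|_{C^\beta}\le2L$, the Gagliardo–Nirenberg inequality gives $\|u\|_\infty\le C\|u\|_{L^1}^{\beta/(\beta+n)}$. Thus
$$\|u\|_{L^2}^2\le\|u\|_{L^1}\|u\|_\infty\le C\|u\|_{L^1}^{2-n/\beta}.$$
The claim follows because $h$ is bounded and $(1-1/\beta)(2-n/\beta)\ge2-(n+2)/\beta$. ∎

**Proof of Theorem 4.1.** We first bound the prediction errors by a standard least-squares and potential argument (compare [17]). Write $z_t=(s_t,a_t)$ and $d_f=M_f-M_{f^*}$.

Piecewise Taylor approximation on cells of diameter $T^{-1/(2\beta)}$ gives features $\phi(z)\in\mathbb R^D$, with $|\phi|\le1$ and $D\asymp T^{(n+1)/(2\beta)}$, such that
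$$\|d_f-\Theta_f\phi\|_\infty\le CT^{-1/2},\qquad\|\Theta_f\|_F^2\le CD$$
for suitable matrices $\Theta_f$. The classical entropy bound for $C^\beta$ balls gives $\log|\mathcal F_T|\le CD$.

The errors $\xi_i=s_{i+1}-M_{f^*}(z_i)$ are bounded martingale differences. By Hoeffding's lemma, Ville's inequality and a union bound, with probability at least $1-1/T$,
$$2\Big|\sum_{i\le t}\langle\xi_i,d_f(z_i)\rangle\Big|\le\frac12\sum_{i\le t}|d_f(z_i)|^2+CD\log T$$
for all $t$ and all $f\in\mathcal F_T$. Compare $f_t$ with a member of $\mathcal F_T$ within $T^{-1/2}$ of $f^*$. This gives
$$\sum_{i\le t}|d_{f_t}(z_i)|^2\le CD\log T, \tag{3}$$
where the last two terms have been included at constant cost.

Let $\Lambda_t=I+\sum_{i\le t}\phi(z_i)\phi(z_i)^\top$. By (3), $\|\Theta_{f_t}\Lambda_t^{1/2}\|_F^2\le CD\log T$. Hence
$$|d_{f_t}(z_t)|^2\le CD\log T\cdot\phi(z_t)^\top\Lambda_t^{-1}\phi(z_t)+C/T .$$
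Also $\sum_t\phi(z_t)^\top\Lambda_t^{-1}\phi(z_t)\le\log\det\Lambda_T\le D\log(1+T)$. The failure event contributes $O(1)$ in expectation, so
$$\mathbb E\sum_t|d_{f_t}(z_t)|^2\le CD^2\log^2T .$$

Let $h_t=(f_t-f^*)(\cdot,\pi_{f_t}(\cdot))$. The model $f_t$ is determined before $s_t$ is drawn, and for $t\ge2$ the conditional density of $s_t$ lies in $[c_0,C]$. Therefore
$$\sum_t\mathbb E\|h_t\|_{L^2}^2\le CD^2\log^2T .$$

The function $Q_{f^*}(s,\cdot)$ has a bounded second derivative and an interior maximum. So $\Delta(s,a)\le C|a-\pi_{f^*}(s)|^2$. Put $\alpha=1-(n+2)/(2\beta)$. Lemma A.1 and Hölder's inequality give
$$\mathrm{Reg}_T\le C+C\sum_t\mathbb E\|h_t\|_{L^2}^{2\alpha}+C\delta^{2-n/\beta}T\le CT^{1-\alpha}D^2\log^2T+C\delta^{2-n/\beta}T .$$
Finally, $T^{1-\alpha}D^2\le CT^{(3n+4)/(2\beta)}$. ∎

**Proof of Corollary 4.3.** Regret is always at most $CT$, so we may assume that $n/\beta$ is small.

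Let $f,f'$ satisfy the curvature condition, and take norms on $\mathcal S\times\mathcal A$. Contraction gives $\|V_f-V_{f'}\|_\infty\le C\|f-f'\|_\infty$. Thus $Q_f-Q_{f'}$ is Lipschitz in $a$ with constant $C\|f-f'\|_{C^1}$. Adding the two curvature inequalities gives
$$2\lambda|\pi_f-\pi_{f'}|^2\le C\|f-f'\|_{C^1}\,|\pi_f-\pi_{f'}| .$$
Hence $\|F_f-F_{f'}\|_\infty\le C\|f-f'\|_{C^1}$. The lower bound $c_0$ on transition densities gives the same estimate for $\|\zeta_f-\zeta_{f'}\|_{\rm TV}$. By (2) and interpolation,
$$\|\nu_f-\nu_{f'}\|_{\rm TV}\le C\|f-f'\|_{L^2}^{1-O(n/\beta)}. \tag{4}$$

Use epochs of doubling length $\tau$. In each, environment 1 first plays uniformly random actions for $k=\min\{\tau,\lceil\sqrt{N\tau}\rceil\}$ steps. It fits $\hat f$ by least squares over a $T^{-1/2}$-net of the subclass satisfying the curvature condition.

The argument for (3) bounds the in-sample error by $CD\log T$. The sampled pairs have conditional densities bounded below. A multiplicative Chernoff bound for adapted variables, with a union bound over the net, therefore gives $\|\hat f-f^1\|_{L^2}^2\le CD\log T/k$ with probability $1-O(1/T)$. By (4), $\nu_{\hat f}$ is within $\delta$ of the common $\nu$, where $\delta^2=CT^{O(n/\beta)}/k$.

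In the next epoch, every environment runs Algorithm 1 with input $(\nu_{\hat f},\delta)$ on its non-exploring steps. By Theorem 4.1, each pays at most $CT^{O(n/\beta)}(1+\tau/k)$. Exploration adds $Ck/N$ to the average regret. Both $\tau/k$ and $k/N$ are at most $1+\sqrt{\tau/N}$. Sum over epochs and absorb logarithms into the power of $T$. ∎

### A.3 Proof of Theorem 4.2

**Construction.** Let $\iota:\mathbb R^m\to\mathbb R^n$ embed the first $m$ coordinates. Take $L=1$, $\lambda=1/8$, and
$$f_0(s,a)=s+\iota a/4,\qquad r(s,a)=-\omega|s|^2-|a|^2,$$
where $\omega>0$ is a small constant.

Let $f$ be close to $f_0$ in $C^{\beta+2}$. Since $\mathcal T_f0=-\omega|s|^2$, we have $\|V_f\|_\infty\le C\omega$. For every $s\in\mathbb R^n$, the map $a\mapsto-|a|^2+U_f(f(s,a))$ then has Hessian between $-3I$ and $-I$, and gradient $O(\omega)$ at zero. It has a unique interior maximizer $\pi_f(s)$. The implicit function theorem gives $\|\pi_f\|_{C^\beta}=O(\omega)$. Thus $f\in\mathcal C_\beta$, and
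$$\Delta_f(s,a)\ge\tfrac12|a-\pi_f(s)|^2 .$$

The policy $\pi_0=\pi_{f_0}$ has bounded derivatives of all orders. For small $|\epsilon|$, set
$$f_\epsilon(s,a)=f_0(s,a)+\epsilon\,\iota\,\Omega\,(a-\pi_0(s)),$$
where $\Omega=1$ if $m=1$, and $\Omega=e_1e_2^\top-e_2e_1^\top$ if $m\ge2$. We use the subscript $\epsilon$ for quantities associated with $f_\epsilon$.

**The optimal policies differ.** The first-order condition for $\pi_0$ is $\iota^\top\nabla U_0(F_0(s))=8\pi_0(s)$. At $a=\pi_0(s)$, the function $r(s,a)+U_0(f_\epsilon(s,a))$ therefore has gradient $8\epsilon\,\Omega^\top\pi_0(s)$, and its value does not depend on $\epsilon$. Strong concavity gives $\|\mathcal T_\epsilon V_0-V_0\|_\infty\le C\epsilon^2$. Hence $\|V_\epsilon-V_0\|_\infty\le C\epsilon^2$, and
$$\partial_aQ_\epsilon(s,\pi_0(s))=8\epsilon\,\Omega^\top\pi_0(s)+O(\epsilon^2).$$
The difference $\pi_\epsilon-\pi_0$ equals this gradient multiplied by a symmetric matrix between $I/3$ and $I$. For $\epsilon>0$ it follows that
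$$|\pi_{\pm\epsilon}-\pi_0|\le C\epsilon,\qquad|\pi_\epsilon-\pi_{-\epsilon}|\ge5\epsilon|\Omega^\top\pi_0|-C\epsilon^2 .$$

Suppose that $\pi_0=0$ on $\mathcal S$. Then $J+V_0=-\omega|s|^2+U_0$ is the evaluation equation of a rotation-invariant chain, so $V_0$ and $U_0$ are radial. The first-order condition gives $\partial_1U_0=0$, so $U_0$ is constant on $\mathcal S$. Injectivity of Gaussian convolution makes $V_0$ constant, which contradicts the equation.

Thus $\pi_0\not\equiv0$ on $\mathcal S$. Since $\pi_0$ is equivariant under orthogonal maps of the first $m$ coordinates, also $\Omega^\top\pi_0\not\equiv0$. Consequently $\|\pi_\epsilon-\pi_{-\epsilon}\|_{L^2(\mathcal S)}\ge c\epsilon$ for small $\epsilon>0$.

**The distributions agree when $m\ge2$.** The dynamics $f_\epsilon$ commute with simultaneous rotations of the first two state and action coordinates. So $\zeta_\epsilon$ is invariant under these rotations, and hence under the reflection $s_2\mapsto-s_2$. Reflecting both state and action turns $f_\epsilon$ into $f_{-\epsilon}$. Therefore $\zeta_\epsilon=\zeta_{-\epsilon}$.

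**Testing.** Take $\epsilon=T^{-1/4}$, and let $\mathbb P_\pm$ be the laws of the interaction under $f_{\pm\epsilon}$. Then
$$D_{\rm KL}(\mathbb P_+\|\mathbb P_-)\le C\epsilon^2\,\mathbb E_+\sum_t|a_t-\pi_0(s_t)|^2\le C\epsilon^2(\mathrm{Reg}_T^++\epsilon^2T).$$
If $\mathrm{Reg}_T^+\ge\sqrt T$, we are done. Otherwise the divergence is bounded, and the Bretagnolle–Huber inequality shows that the two laws have common mass at least $c$.

Given any history through time $t-1$, the density of $s_t$ is at least $c_0$ under both laws. The two expected gaps at each time $t\ge2$ therefore sum to at least $c\|\pi_\epsilon-\pi_{-\epsilon}\|_{L^2}^2\ge c\epsilon^2$. Summing over $t$ proves the theorem. ∎

### A.4 Upper Bounds for Linear Environments

We use three standard facts.

- **Concentration.** Let $y_1,\dots,y_\tau\in\mathbb R^d$ be centered and jointly Gaussian, with joint covariance of norm at most $C$. For $x\le1$, we have $\|\tau^{-1}\sum(y_ty_t^\top-\mathbb Ey_ty_t^\top)\|\le x$ with probability at least $1-2\cdot9^de^{-cx^2\tau}$. This is the Hanson–Wright inequality combined with a net argument [18].
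- **Riccati perturbation.** The matrices $K$ and $P$ are $C$-Lipschitz functions of $(A,B)$, in operator norm, on a ball of radius $c$ around an $L$-regular pair [1].
- **Lyapunov perturbation.** Since $F^\top PF\preceq(1-1/L)P$, all matrices within $c$ of $F$ are uniform contractions in the norm $|P^{1/2}\cdot|$. Summing geometric series shows that Lyapunov solutions are $C$-Lipschitz on this neighborhood, in both operator and Frobenius norm.

**Warm-up.** Apply concentration to $(s_t,g_t,s_{t+1})$. With probability at least $1-T^{-2}$, all barred matrices are within $\eta$ of their true values. The warm-up costs $C_\eta n(n+\log T)$.

We first condition on success in the environment under consideration and in those whose estimates it uses, and we ignore the safeguard. Put
$$X_j=K-K_j,\qquad G=A+BK_j=F-BX_j .$$
Then $\|X_j\|\le2\eta$, and both projection sets contain their targets. All closed loops after the warm-up contract in a common norm, so $\mathbb E|s_t|^2\le Cn$. Given the start of an epoch or half-epoch, the states in it have covariance at most $CI$ and geometrically decaying means. The regret of epoch $j$ is therefore at most
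$$C\big(\tau\,\mathbb E\|X_j\|_F^2+m\sigma^2\tau+n\big). \tag{5}$$

**Estimating the closed loop.** Before projection, the error in $\hat G$ is
$$\Big(G(\Lambda-\Lambda_+)+\sum w_ts_t^\top\Big)\Lambda_+^{-1}.$$
Expanding $s_{t+1}=Gs_t+w_t$ gives $\Lambda\succeq(\tau-1)I+W$, where $W$ is the sum over the first $\tau-1$ steps of
$$w_tw_t^\top-I+Gs_tw_t^\top+w_ts_t^\top G^\top .$$
Monotonicity of eigenvalues gives $\|\Lambda-\Lambda_+\|_F\le\|W\|_F$. Both $W$ and $\sum w_ts_t^\top$ are martingale sums with expected squared Frobenius norm at most $Cn^2\tau$. Since $\|\Lambda_+^{-1}\|\le2/\tau$,
$$\mathbb E\|\hat G-G\|_F^2\le Cn^2/\tau . \tag{6}$$
The same bound holds for $\hat P-P_{K_j}$ and $\hat\Sigma-\Sigma_{K_j}$, where $\Sigma_{K_j}$ is the stationary covariance of $K_j$.

**Estimating the input matrix.** We have
$$\hat B-B=\frac1\tau\sum B(g_tg_t^\top-I)+\frac1{\sigma\tau}\sum(Gs_t+w_t)g_t^\top .$$
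Let $M\in\mathbb R^{n\times k}$, with $k\ge m$ and $\|M\|\le C$, be determined before step 3. Then $\sum_t\mathbb E|M^\top(Gs_t+w_t)|^2\le C(\tau k+n)$. Orthogonality of martingale increments and $\tau\ge n$ give
$$\mathbb E\|M^\top(\hat B-B)\|_F^2\le\frac{Cmk}{\sigma^2\tau}. \tag{7}$$
For the leader we take $M=\hat P\hat G$, with $k=n$. For a follower we take $M=\hat P\hat G\bar Z$, with $k=m$.

**Linearization.** Subtracting the Lyapunov equations and using (1) gives
$$\Sigma-\Sigma_{K_j}=\sum_{t\ge0}G^t(F\Sigma F^\top-G\Sigma G^\top)(G^\top)^t,$$
$$P_{K_j}-P=\sum_{t\ge0}(G^\top)^tX_j^\top HX_jG^t,$$
$$-K_j-B^\top P_{K_j}G=HX_j-B^\top(P_{K_j}-P)G .$$
Thus $\Sigma-\Sigma_{K_j}$ equals $\mathcal DX_j$, and $-K_j-B^\top P_{K_j}G$ equals $HX_j$, up to errors of Frobenius norm at most $C\eta\|X_j\|_F$. Also $\|\bar{\mathcal L}-\mathcal L\|\le C\eta$. Every rule therefore satisfies
$$\|R-\bar{\mathcal L}X_j\|_F\le C\eta\|X_j\|_F+\xi_j ,$$
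where $\xi_j$ collects estimation and reference errors. By (6) and (7),
$$\tau\,\mathbb E\xi_j^2\le C\cdot\begin{cases}n^2+m\sqrt{n\tau/N}&\text{for the leader},\\[2pt] n^2+m\sqrt{(m-1)\tau}+\tau\varepsilon_s+\tau\,\mathbb E\|X_j^1\|_F^2&\text{for a follower}.\end{cases} \tag{8}$$

**Contraction.** Lemma 3.3 and $H\succeq I$ show that, for small $\eta$, the map $\bar{\mathcal L}$ is injective and $\|\bar{\mathcal L}^+\|\le C$. Projection is nonexpansive, so
$$\|X_{j+1}\|_F\le C(\eta\|X_j\|_F+\xi_j).$$
Choose $\eta$ so that $\mathbb E\|X_{j+1}\|_F^2\le\frac18\mathbb E\|X_j\|_F^2+C\,\mathbb E\xi_j^2$. Since the epoch lengths double,
$$\sum_j\tau_j\,\mathbb E\|X_j\|_F^2\le C\Big(mn+\sum_j\tau_j\,\mathbb E\xi_j^2\Big). \tag{9}$$

**The safeguard.** After a successful warm-up, $\max_t|s_t|\le C\max_t(|w_t|+|g_t|)$. So a relevant warm-up fails, or a relevant safeguard fires, with probability $O(T^{-2})$. With the safeguard, in all cases,
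$$\max_t|s_t|\le C\big(\sqrt{n+\log T}+\max_t(|w_t|+|g_t|)\big).$$
The sum of gaps thus has second moment at most $CT^2(n+\log T)^2$. By Cauchy–Schwarz, the exceptional event adds at most $C(n+\log T)$ to the regret.

**Proof of Theorem 4.4(a) and the upper bound in (c).** For the leader, (8) and (9) give
$$\sum_j\tau_j\,\mathbb E\|X_j^1\|_F^2\le C\big(n^2\log T+m\sqrt{nT/N}\big).$$
Its exploration costs $Cm\sqrt{nNT}$, which is divided by $N$ in the average. Substitute the displayed bound into (8) for a follower, and use (9) and (5). Each follower pays at most
$$C\big(n^2\log T+m\sqrt{(m-1)T}+m\sqrt{nT/N}+\varepsilon_sT\big).$$
An environment running alone as a leader pays $C(n^2\log T+m\sqrt{nT})$. These two bounds prove (a). For (c), use the given covariance in place of $\hat\Sigma^1$, so that followers need no leader. ∎

**Proof of Theorem 4.5.** Apply the preceding argument to $X_j=(X_j^1,\dots,X_j^N)$, with constants depending on $L,\kappa,N$. By the linearization, the residual $\hat\Sigma^1-\hat\Sigma^i$ has leading term
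$$\mathcal D^iX_j^i-\mathcal D^1X_j^1+(\Sigma^1-\Sigma^i).$$
Hence $\tau\,\mathbb E\xi_j^2\le C(n^2+\tau\varepsilon_s)$. Transversality takes the place of Lemma 3.3. Equations (9) and (5), with $\sigma=0$, give the regret bound.

For genericity, the parameters $\Sigma\succ I$, $O^i\in SO(n)$ and $K^i\in\mathbb R^{1\times n}$ form a connected analytic manifold. The function $\det(\mathcal L^*\mathcal L)$ is analytic on it. It suffices to find one point at which $\mathcal L$ is injective.

Take $F^i=I/2$ and nonzero gains $K^i$, with $K^1,K^2,K^3$ pairwise nonparallel. By the formulas in Proposition 3.1, $B^i$ is a nonzero multiple of $(K^i)^\top$. Every matrix in the range of $\mathcal D^i$ has the form $B^iy^\top+y(B^i)^\top$. Its quadratic form is therefore divisible by the linear form $\langle B^i,\cdot\rangle$.

If $\mathcal LX=0$, all the matrices $\mathcal D^iX^i$ coincide. Their common quadratic form has three nonproportional linear factors, so it is zero. Lemma 3.3 then gives $X^i=0$ for all $i$. ∎

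### A.5 Lower Bounds for Linear Environments

**The family.** Let $F_0=I/2$ and $K_0=-[I_m\ \ 0]$. Proposition 3.1 gives an environment $(A_0,B_0)$ with $B_0=\frac34[I_m\ \ 0]^\top$. For $\|X\|\le\epsilon\le c$, let $(A_X,B_X)$ be the environment with optimal closed loop and gain
$$F_X=F_0+B_0X,\qquad K_X=K_0+X .$$
The formulas in Proposition 3.1 and Lyapunov perturbation give
$$\|B_X-B_0\|\le C\epsilon,\qquad\|\Sigma_X-\Sigma_0\|_F^2\le Cm\epsilon^2 .$$
These environments are $L$-regular for an absolute $L$, with the common initial gain $K^\circ=K_0$. Since $A_0+B_0K_X=F_X$, we have the exact identity
$$(A_Xs+B_Xa)-(A_0s+B_0a)=(B_X-B_0)(a-K_Xs). \tag{10}$$

**Reduction to testing.** Let $\mathcal X$ be a finite set of at least two tuples $X=(X^1,\dots,X^N)$, with $\|X^i\|\le\epsilon$ and
$$\sum_i\|X^i-\tilde X^i\|_F^2\ge c\,\epsilon^2mN\quad\text{for distinct }X,\tilde X\in\mathcal X. \tag{11}$$
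Suppose that an algorithm has total regret at most $\mathcal R$ on each tuple. By (10), the law of its interaction satisfies $D_{\rm KL}(\mathbb P_X\|\mathbb P_0)\le C\epsilon^2\mathcal R$.

Consider the test that selects $\tilde X\in\mathcal X$ minimizing $\sum_{i,t}|a_t^i-K_{\tilde X^i}s_t^i|^2$. Let $\mathcal E$ be the value of this sum at the true tuple $X$. By Markov's inequality, $\mathcal E\le10\mathcal R$ with probability at least $0.9$.

Let $y_t^i$ be the trajectory of the optimal policy under the same noise. Stability gives $\sum_{i,t}|s_t^i-y_t^i|^2\le C\mathcal E$. Since $T\ge C(n+\log N)$, concentration gives $\sum_ty_t^i(y_t^i)^\top\succeq(T/4)I$ for all $i$, with probability at least $0.9$.

The selected tuple satisfies $\sum_{i,t}|(\tilde X^i-X^i)s_t^i|^2\le4\mathcal E$. On the two events above, therefore,
$$T\sum_i\|\tilde X^i-X^i\|_F^2\le C\mathcal R .$$
If $\mathcal R\le c'\epsilon^2mNT$ for a small constant $c'$, then (11) shows that the test is correct with probability at least $0.8$. In that case Fano's inequality, written with the binary divergence $\mathrm{kl}$, gives
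$$C\epsilon^2\mathcal R\ge\mathrm{kl}(0.8,\,1/|\mathcal X|)\ge c\log|\mathcal X| .$$
In either case,
$$\mathcal R\ge c\min\{\epsilon^2mNT,\ \epsilon^{-2}\log|\mathcal X|\}. \tag{12}$$

**Packings.** With probability at least $0.9$, a random $m\times n$ sign matrix has norm at most $C_1\sqrt n$ [18]. Likewise, a random skew-symmetric $m\times m$ sign matrix has norm at most $C_1\sqrt m$.

Consider a tuple of independent such matrices with $d\ge1$ free signs in total. The tuples obeying all the norm bounds have probability at least $0.9^d$. A Hamming ball of radius $d/8$ has probability at most $e^{-9d/32}$. Greedy selection gives at least $e^{d/6}>1$ norm-bounded tuples at pairwise Hamming distance at least $d/8$. We apply this in three ways, and (11) holds in each.

1. *Rotations, for $m\ge2$.* Take $N$ skew-symmetric sign matrices $S^i$, and set
$$O^i=\exp\big(\epsilon S^i/(C_1\sqrt m)\big),\qquad X^i=\big[\tfrac23(O^i-I)\ \ 0\big].$$
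On a small operator-norm ball, the exponential is bi-Lipschitz in Frobenius norm, so it preserves the separation. Here $F_{X^i}=\frac12\operatorname{diag}(O^i,I)$, so every optimal covariance is exactly $\frac43I$. We have $\log|\mathcal X|\ge cNm(m-1)$. Taking $\epsilon^2=c\sqrt{(m-1)/T}$ in (12) gives
$$\mathcal R\ge cNm\sqrt{(m-1)T}.$$

2. *Copies.* Take one $m\times n$ sign matrix $S$, and set $X^i=\epsilon S/(C_1\sqrt n)$ for every $i$. The environments are identical, and $\log|\mathcal X|\ge cmn$. Taking $\epsilon^2=c\sqrt{n/(NT)}$ gives
$$\mathcal R\ge cm\sqrt{nNT}.$$

3. *Mismatch, for $\varepsilon_s>0$.* Take $N$ sign matrices $S^i$ of size $m\times n$, and set $X^i=\epsilon S^i/(C_1\sqrt n)$. Then $\log|\mathcal X|\ge cNmn$. The choice $\epsilon^2=c\min\{\varepsilon_s/m,\sqrt{n/T}\}$ respects the KL constraint and gives
$$\mathcal R\ge cN\min\{\varepsilon_sT,\ m\sqrt{nT}\}.$$

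Dividing by $N$ and taking the largest of the three bounds proves Theorem 4.4(b). The first and third constructions remain valid when the learner is given the reference $\mathcal N(0,\frac43I)$, which proves the lower bound in (c). ∎
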